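\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\tm}{t_{\max}}

\title{When Can Identical Providers Specialize?\\ Variance-based Pricing and Matrix Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under variance-based pricing, a user's per-unit price is linear in the variance of her demand. If a provider's unit cost is concave in the average variance of his users, two identical providers can lower total costs by splitting the market. We ask when price competition sustains such a split. We study pure equilibria of the duopoly of Dierks and Seuken, with a common smooth unit cost $c$ and type distributions that have a density and interval support. We show that \emph{no} such distribution admits an equilibrium if and only if $c''<0$ and $(-c'')^{-1/3}$ is strictly concave. Up to a boundary case, this says that $c$ is concave as a function of $2\times2$ matrices. It covers the square-root cost of a standard safety buffer. In contrast, \emph{every} such distribution admits an equilibrium if and only if $c$ is convex or its graph is a concave arc of a conic without vertical tangents. Finally, in any equilibrium with $c''<0$, the providers jointly earn more than the entire cost saving and at most twice the saving. In total, users then pay more than under fixed per-unit prices.
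\end{abstract}

\section{Introduction}

The cost of guarding against demand fluctuations often grows less than linearly in their variance. Consider a cloud provider who fills clusters of $N$ users from his overall user mixture. If demands are independent, with mean $1$ and average variance $\mu$, then a buffer of $k$ standard deviations per cluster requires a capacity of $1+k\sqrt{\mu/N}$ per user.

Such concave costs reward specialization. Even if two providers have the same technology, total costs fall when one serves the steady users and the other serves the volatile ones. Fixed per-unit prices cannot sort users in this way, but prices that depend on variance can.

\paragraph{Variance-based Pricing}
Dierks and Seuken \cite{ds} introduced a duopoly in which prices are linear in a user's variance. They give inequalities for checking whether a strategy profile is an equilibrium. For identical providers, they show that profits are zero if splitting the market never saves costs. They also show that profits are always equal, and remark that they can be positive. They do not ask whether an equilibrium exists when splitting does save costs. We ask which technologies let identical providers specialize in equilibrium, and who gains when they do.

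\paragraph{Overview of our Approach}
We consider pure equilibria, a common $C^4$ unit cost $c$ that depends only on the average type, and populations with a density and interval support. Where $c''<0$, the answer is governed by
\[
h=(-c'')^{-1/3},
\]
whose curvature involves the fourth derivative of the cost. We prove the following.
\begin{itemize}
\item Every population has an equilibrium if and only if $c$ is convex or belongs to one of two explicit families of conics (Theorem~\ref{th:all}).
\item If $c''<0$ and $h$ is convex, every uniform population has an equilibrium. If $h$ is also nondecreasing, so does every population with a continuous nonincreasing density and a nondecreasing hazard rate (Theorem~\ref{th:some}).
\item No population has an equilibrium if and only if $c''<0$ and $h$ is strictly concave (Theorem~\ref{th:none}). This is a strict form of matrix concavity of order two, and it holds in the cloud example above.
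\item In any equilibrium with $c''<0$, each provider earns more than half of the cost saving and at most all of it. Both bounds are tight (Theorem~\ref{th:welfare}).
\end{itemize}
Our main tool is an exact formula for the gain from undercutting the only candidate price. That gain is the distance, at the population mean, between $c$ and a rational function that touches $c$ at the two providers' average types.

Identical price competitors are known to earn profits under convex quantity costs \cite{dastidar}, or in mixed strategies when monopoly profits are unbounded \cite{bm}. Segmenting users by a bounded willingness to pay does not have this effect \cite{xzz}. Our non-existence result resembles that of Rothschild and Stiglitz \cite{rs}, where a pooling offer upsets a separating candidate. There, types are private and the outcome depends on their distribution. Here, types are observed and the candidate can fail for all populations at once. Theorem~\ref{th:all} is in the spirit of domain results for Walrasian equilibrium \cite{gs}. Matrix convexity goes back to Kraus \cite{kraus}, and its description in order two through $h$ is due to Hansen and Tomiyama \cite{ht}. We know of no earlier link between it and the existence of price equilibria.

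\section{Preliminaries}

We use the model of \cite{ds} with two identical providers, both of whom may use variance-based prices.

\subsection{Formal Model}

A user's type $t\in[0,\tm]$ encodes the variance of her demand. A \emph{population} is a distribution $F$ of types that has a density $f$ and whose support is an interval $[\alpha,\beta]\subseteq[0,\tm]$. Its mean is $\mu$.

Each provider $i$ chooses a price function $\rho_i(t)=p_i^f+p_i^\ell t$ with $p_i^f,p_i^\ell\in\mathbb R$. Every user buys one unit from a cheapest provider. As in \cite{ds}, a user strategy profile $\sigma$ is a \emph{split}, even when prices tie: the types below a cutoff join one provider, and the others join his rival. We call the two sides $J$ and $J^c$ of a split \emph{segments}. The empty set and the whole market are segments.

Serving a segment $J$ of mass $F(J)$ and mean type $\mu_J$ costs $F(J)c(\mu_J)$. Throughout, $c$ is continuous on $[0,\tm]$ and $C^4$ on $(0,\tm)$. In applications $c$ is increasing, but we do not need this. Adding the same affine function to $c$ and to all prices leaves the game unchanged. We write $T_y(t)=c(y)+c'(y)(t-y)$ for the tangent at $y$.

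The profit from serving $J$ at prices $\rho$, and its maximum over all segments, are
\[
\Pi_\rho(J)=F(J)\bigl(\rho(\mu_J)-c(\mu_J)\bigr),\qquad V(\rho)=\max_J\Pi_\rho(J).
\]
The \emph{saving} of a split is
\[
S(J)=c(\mu)-F(J)c(\mu_J)-F(J^c)c(\mu_{J^c}).
\]
We let $S^*=\max_JS(J)$ and call a split \emph{efficient} if it attains $S^*$. By definition,
\begin{equation}\label{eq:sum}
\Pi_\rho(J)+\Pi_\rho(J^c)=\rho(\mu)-c(\mu)+S(J).
\end{equation}

It is often convenient to index a split by the mass $m$ of its lower segment. Let $s(m)=\int_0^mF^{-1}$ and $C(m,s)=mc(s/m)$, with $C(0,0)=0$. The two segments cost $C(m,s(m))$ and $C(1-m,\mu-s(m))$. Both costs are continuous in $m$, so the maxima above are attained. Since the support is an interval, $s$ is $C^1$ and $x=s'(m)$ is the cutoff. If $0<m<1$ and the segment means are $u<v$, then
\begin{equation}\label{eq:marg}
\frac{d}{dm}C(m,s(m))=T_u(x),\qquad \frac{d}{dm}C(1-m,\mu-s(m))=-T_v(x).
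\end{equation}

\subsection{Equilibrium Concept}

\begin{definition}[\cite{ds}]
A tuple $(\rho_1,\rho_2,\sigma)$ is a Bayes-Nash equilibrium (BNE) if $\sigma$ sends every user to a cheapest provider, and no provider can earn more with a different price function and any split that sends users to a cheapest provider at the new prices.
\end{definition}

All equilibria in this paper are pure. We first recast the equilibrium conditions of \cite[Corollary 1 and Theorem 5]{ds} as the vanishing of a duality gap, as is standard for Walrasian equilibria \cite{bik}. Define
\[
G(\rho)=2V(\rho)-\bigl(\rho(\mu)-c(\mu)+S^*\bigr).
\]
By \eqref{eq:sum}, $G\ge0$.

\begin{lemma}\label{lem:bne}
The following are equivalent:
\begin{enumerate}
\item[(a)] $(\rho_1,\rho_2,\sigma)$ is a BNE;
\item[(b)] $\rho_1=\rho_2=\rho$, and both segments of $\sigma$ attain $V(\rho)$;
\item[(c)] $\rho_1=\rho_2=\rho$, $G(\rho)=0$, and $\sigma$ is efficient.
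\end{enumerate}
\end{lemma}

\begin{proof}
Any price function of provider $i$ wins a segment on which it is at most $\rho_{-i}$. The functions $\rho_{-i}(t)\pm\epsilon(t-x)$ win any given segment at a discount that vanishes with $\epsilon$. Thus his deviation profits have supremum $V(\rho_{-i})$, and (b) implies (a).

In a BNE, each provider $i$ therefore earns $V(\rho_{-i})$. If $\rho_1\ne\rho_2$, a provider $i$ with positive mass charges almost all of his users strictly less than $\rho_{-i}$, and so earns less than $V(\rho_{-i})$. Hence (a) implies (b).

Finally, by \eqref{eq:sum}, the shortfalls of the two segments from $V(\rho)$ add up to $G(\rho)+S^*-S(J)$. This shows that (b) and (c) are equivalent.
\end{proof}

We record two simple facts. First, $\{\rho>0\}$ is a segment, so $V(\rho)\ge\int\rho^+dF-\|c\|_\infty$. As $|c(\mu)-S^*|\le\|c\|_\infty$, we get
\begin{equation}\label{eq:coercive}
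\int|\rho|\,dF\le G(\rho)+3\|c\|_\infty .
\end{equation}
Second, if $c$ is convex on the support of $F$, then $V(T_\mu)=0$. There is then a zero-profit BNE with prices $T_\mu$ in which one provider serves everyone.

\section{Profit Analysis with Concave Costs}

Suppose that $c''<0$ on an open interval $U$, and take $u<v$ in $U$. Let $L$ be the affine function that agrees with $c$ at $u$ and $v$. Let $\psi$ be the affine function with
\[
\psi(u)=\frac{v-u}{c'(u)-L'}>0,\qquad \psi(v)=\frac{v-u}{L'-c'(v)}>0 .
\]
On $\{\psi>0\}$, we define the \emph{comparison cost} at $(u,v)$ by
\[
c_0(t)=L(t)+\frac{(t-u)(v-t)}{\psi(t)} .
\]
It has the same values and derivatives as $c$ at $u$ and $v$, and
\begin{equation}\label{eq:c0}
c_0''=-2\psi(u)\psi(v)/\psi^3 .
\end{equation}
Moreover, $(T_u-L)(t)=(v-u)(t-u)/\psi(u)$ and $(T_v-L)(t)=(v-u)(v-t)/\psi(v)$. Hence
\begin{equation}\label{eq:cross}
T_u(x)=T_v(x)\iff\frac{x-u}{\psi(u)}=\frac{v-x}{\psi(v)} .
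\end{equation}

\begin{proposition}\label{prop:cand}
Let $c''<0$ on $(\alpha,\beta)$, and fix an efficient split. Its segments have positive mass, and their means $u<v$ and cutoff $x$ satisfy $T_u(x)=T_v(x)$. There is exactly one price function $\rho^*$ with $\rho^*(x)=T_u(x)$ that gives both segments the same profit $\pi$. Every BNE uses $\rho^*$. At these prices, the whole market yields the profit
\begin{equation}\label{eq:gain}
\rho^*(\mu)-c(\mu)=2\pi-S^*=\pi+c_0(\mu)-c(\mu),
\end{equation}
where $c_0$ is the comparison cost at $(u,v)$.
\end{proposition}

\begin{proof}
By strict concavity, every nontrivial split has a positive saving. So the lower segment has a mass $q\in(0,1)$, and \eqref{eq:marg} gives $T_u(x)=T_v(x)$.

Both segments earn $\pi$ at prices $\rho$ exactly when $\rho-L$ equals $\pi/q$ at $u$ and $\pi/(1-q)$ at $v$. The condition $\rho(x)=T_u(x)$ then reads
\[
\frac{\pi}{v-u}\left(\frac{v-x}{q}+\frac{x-u}{1-q}\right)=(v-u)\frac{x-u}{\psi(u)} .
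\]
By \eqref{eq:cross} and $\mu=qu+(1-q)v$, its unique solution is
\[
\pi=\frac{q(1-q)(v-u)^2}{q\psi(u)+(1-q)\psi(v)}=\frac{(\mu-u)(v-\mu)}{\psi(\mu)}=c_0(\mu)-L(\mu).
\]
Since $S^*=c(\mu)-L(\mu)$, Equation \eqref{eq:sum} gives \eqref{eq:gain}.

Now let $\rho$ be the price function of any BNE. By Lemma~\ref{lem:bne}(c), it also forms a BNE with our fixed split. Both segments thus attain $V(\rho)$, and the first-order condition for the lower segment is $\rho(x)=T_u(x)$. So $\rho=\rho^*$.
\end{proof}

A provider who slightly undercuts $\rho^*$ for all types therefore gains almost $c_0(\mu)-c(\mu)$. The next lemma determines the sign of this gain without reference to the population.

\begin{lemma}\label{lem:comp}
Let $c''<0$ on an open interval $U$, and let $c_0$ be the comparison cost at two points $u<v$ of $U$.
\begin{enumerate}
\item[(a)] If $h$ is convex on $U$, then $c\ge c_0$ on $U\cap\{\psi>0\}$.
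\item[(b)] If $h$ is strictly concave on $U$, then $c<c_0$ on $(u,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:c0}, $h_0=(-c_0'')^{-1/3}$ is affine. On the interval $U\cap\{\psi>0\}$, let $(e,d)=(c-c_0,h-h_0)$ in case (a), and $(e,d)=(c_0-c,h_0-h)$ in case (b). Then $d$ is convex, $e''$ has the sign of $d$, and $e=e'=0$ at $u$ and $v$. Integration by parts gives
\begin{equation}\label{eq:orth}
\int_u^ve''(t)\lambda(t)\,dt=0\quad\text{for every affine }\lambda .
\end{equation}

Suppose that $d\equiv0$ on $[u,v]$, which can only happen in case (a). Convexity gives $d\ge0$ everywhere. So $e$ is convex with a double zero at $u$, and $e\ge0$.

Otherwise, \eqref{eq:orth} with $\lambda=1$ shows that $d$ is negative somewhere in $(u,v)$. The set $\{d<0\}$ is an interval $(y_1,y_2)$. If $y_1\le u$, then $e''(t)(t-y_2)$ is nonnegative on $[u,v]$ and not identically zero, contradicting \eqref{eq:orth}. So $u<y_1$, and likewise $y_2<v$. By convexity, $d>0$ outside $[y_1,y_2]$. Thus $e$ is strictly convex for $t\le y_1$ and for $t\ge y_2$, and it is positive there except at its double zeros $u$ and $v$. On $[y_1,y_2]$ it is concave with positive end values. Hence $e>0$ except at $u$ and $v$.
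\end{proof}

Combining part (b) with \eqref{eq:gain} and Lemma~\ref{lem:bne} gives the following.

\begin{corollary}\label{cor:no}
If $c''<0$ and $h$ is strictly concave on $(\alpha,\beta)$, then there is no BNE.
\end{corollary}

\section{Existence Analysis}

We now consider in turn the cost functions for which every population, certain standard populations, and no population has a BNE.

\subsection{Every Population has an Equilibrium}

We call a strictly concave cost function \emph{rational} on a closed interval if
\[
c=Q/\psi,\qquad Q\text{ a polynomial of degree at most }2,\quad \psi\text{ affine and positive}.
\]
We call it \emph{Euclidean} if
\[
c(t)=\lambda(t)-\gamma\sqrt{(t-t_0)^2+\delta^2},\qquad \lambda\text{ affine},\quad t_0\in\mathbb R,\quad\gamma,\delta>0 .
\]
For example, $2t-t^2$ and $t/(1+t)$ are rational. Together, the two families describe the concave arcs of nondegenerate conics that have no vertical tangent.

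\begin{proposition}\label{prop:conic}
If $c$ is rational or Euclidean on the support of $F$, then a BNE exists.
\end{proposition}

\begin{proof}
Let $c$ be rational, and scale $Q$ and $\psi$ so that $\psi(\mu)=1$. Since $c-T_\mu$ has a double zero at $\mu$, we have $c(t)=T_\mu(t)-\gamma(t-\mu)^2/\psi(t)$ for some $\gamma>0$. For a nontrivial segment $J$, let $w=\int_J\psi\,dF\in(0,1)$ and $D=\int_J(t-\mu)\,dF$. Then
\[
S(J)=\frac{\gamma D^2}{w}+\frac{\gamma D^2}{1-w}=\frac{\gamma D^2}{w(1-w)} .
\]
With $\rho=T_\mu+S^*\psi$, we obtain
\begin{equation}\label{eq:rat}
\Pi_\rho(J)=wS^*+\frac{\gamma D^2}{w}=wS^*+(1-w)S(J)\le S^* .
\end{equation}
The trivial segments earn $0$ and $S^*$. Both segments of an efficient split earn $S^*$, so Lemma~\ref{lem:bne}(b) applies.

Now let $c$ be Euclidean, without loss of generality with $\lambda=0$. Put $z_J=\gamma\int_J(\delta,t-t_0)\,dF\in\mathbb R^2$, and let $Z$ be this vector for the whole market. Serving $J$ costs $-|z_J|$. With $R=S^*+|Z|$, every segment thus satisfies $|Z-z_J|\le R-|z_J|$, with equality for efficient splits. Squaring gives the focal equation of an ellipse:
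\begin{equation}\label{eq:ell}
|z_J|-\frac{Z\cdot z_J}{R}\le\frac{R^2-|Z|^2}{2R}=\frac{S^*}{2}\left(1+\frac{|Z|}{R}\right).
\end{equation}
The left side is $\Pi_\rho(J)$ for $\rho(t)=-\gamma Z\cdot(\delta,t-t_0)/R$. Both segments of an efficient split attain the bound, so Lemma~\ref{lem:bne}(b) applies again.
\end{proof}

For the converse, we use that a single price function must support all efficient splits. Populations with three nearby efficient splits then force an identity on $c$. Geometrically, it is the property of conics in Liouville's theorem \cite{liouville}: the radii of curvature at two points are proportional to the cubes of the two tangent lengths.

\begin{lemma}\label{lem:liou}
Suppose that every population has a BNE, and that $c''<0$ on an open interval $U$. Take $u<v$ in $U$, and let $T_u(x)=T_v(x)$. Then
\[
c''(u)(x-u)^3=c''(v)(v-x)^3 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: distributions with atoms.} The description of splits through $s(m)$ defines $\Pi$, $V$, $S^*$ and $G$ for any distribution $F$ on $[0,\tm]$, where a split may divide an atom. Equations \eqref{eq:sum} and \eqref{eq:coercive} remain valid.

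Suppose that $F_n\to F$ weakly, that $F$ is not a point mass, and that $G_{F_n}(\rho_n)=0$. Then the coefficients of the $\rho_n$ are bounded. Otherwise, normalizing them and passing to the limit in \eqref{eq:coercive} would give a nonzero affine function that vanishes $F$-almost everywhere. Further, $s_n\to s$ uniformly, and $C$ is uniformly continuous on $\{0\le m\le 1,\ 0\le s\le m\tm\}$. So every limit point $\rho$ of the $\rho_n$ has $G_F(\rho)=0$. Every distribution is a weak limit of populations. Hence $G_F$ has a zero whenever $F$ is not a point mass.

\emph{Step 2: three efficient splits.} Let $\mu=(u+v)/2$, $a=x-u>0$ and $b=v-x>0$. Since $c'(u)\ne c'(v)$, the implicit function theorem gives a $C^2$ function $r$ near $m=1/2$ such that $r(1/2)=u/2$ and the two costs
\[
K_1(m)=C(m,r(m)),\qquad K_2(m)=C(1-m,\mu-r(m))
\]
have the constant sum $(c(u)+c(v))/2$. Differentiating as in \eqref{eq:marg} shows that $r'(1/2)=x$. At $m=1/2$, we also have
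\[
K_1''=2c''(u)a^2+c'(u)r'',\qquad K_2''=2c''(v)b^2-c'(v)r'' .
\]
These add up to zero, so $r''(1/2)>0$.

For small $\epsilon>0$, consider the polygonal path through $(0,0)$, the three points $(m,r(m))$ with $m\in\{\frac12-\epsilon,\frac12,\frac12+\epsilon\}$, and $(1,\mu)$. Its four slopes increase and tend to $u,x,x,v$ as $\epsilon\to0$. It is therefore the function $s$ of a distribution $F_\epsilon$ with four atoms in $U$. The total cost of a split is concave along each edge, because $C$ is concave on the cone over $U$. At the two ends of the path it is $c(\mu)$, and at the three inner vertices it is $(c(u)+c(v))/2<c(\mu)$. Thus all three inner vertices are efficient splits.

\emph{Step 3: the limit.} By Step 1, there are prices $\rho_\epsilon$ with $G_{F_\epsilon}(\rho_\epsilon)=0$. By \eqref{eq:sum}, all six segments of the three splits earn $V(\rho_\epsilon)$. The $F_\epsilon$ converge to a two-point distribution, so along a subsequence $\rho_\epsilon$ converges to some $\rho(t)=p^f+p^\ell t$. Define
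\begin{align*}
A(m)&=p^fm+p^\ell r(m)-K_1(m),\\
B(m)&=p^f(1-m)+p^\ell(\mu-r(m))-K_2(m).
\end{align*}
The corresponding functions for $\rho_\epsilon$ converge to $A$ and $B$ in $C^2$, and they take one common value at $\frac12-\epsilon$, $\frac12$ and $\frac12+\epsilon$. By Rolle's theorem, at $m=1/2$ we get
\[
A=B=:\pi,\qquad A'=B'=A''=B''=0 .
\]
The first derivatives give $\rho(x)=T_u(x)=T_v(x)$. Hence
\[
2\pi=\rho(u)-c(u)=(c'(u)-p^\ell)a,\qquad 2\pi=\rho(v)-c(v)=(p^\ell-c'(v))b .
\]
The second derivatives give
\[
(c'(u)-p^\ell)r''=-2c''(u)a^2,\qquad (p^\ell-c'(v))r''=-2c''(v)b^2 .
\]
Multiplying these by $a$ and $b$ yields $c''(u)a^3=-\pi r''(1/2)=c''(v)b^3$.
\end{proof}

\begin{theorem}\label{th:all}
Every population has a BNE if and only if $c$ is convex, rational or Euclidean on $[0,\tm]$.
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:conic} and the remark on convex costs after Lemma~\ref{lem:bne}. For necessity, suppose that every population has a BNE and that $c$ is not convex. Let $U$ be a connected component of $\{c''<0\}$. For $u<v$ in $U$ whose tangents cross at $x$,
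\[
T_v(u)-c(u)=(c'(u)-c'(v))(x-u),\qquad T_u(v)-c(v)=(c'(u)-c'(v))(v-x).
\]
Lemma~\ref{lem:liou} says that $h(v)(x-u)=h(u)(v-x)$. Therefore
\[
h(v)\bigl(T_v(u)-c(u)\bigr)=h(u)\bigl(T_u(v)-c(v)\bigr).
\]
By symmetry, this holds for all $u,v\in U$. Take the second difference in $u$ at three fixed, equally spaced points. The left side becomes a positive multiple of $h(v)$. The right side becomes a linear combination of $1$, $v$ and $c(v)$. Thus $h=\lambda-\kappa c$ on $U$ for some affine $\lambda$ and constant $\kappa$, and so
\[
h''=\kappa h^{-3}.
\]

If $\kappa<0$, then by Corollary~\ref{cor:no}, populations supported in $U$ have no BNE. This contradicts our assumption.

If $\kappa=0$, then $h$ is affine. Integrating $c''=-h^{-3}$ shows that $c$ is quadratic if $h$ is constant, and is an affine function minus a positive multiple of $1/h$ otherwise.

If $\kappa>0$, then $E=(h')^2+\kappa h^{-2}$ is a positive constant and $(h^2)''=2E$. Substituting a quadratic $h^2$ into the definition of $E$ gives $h^2=E(t-t_0)^2+\kappa/E$ for some $t_0$. So $c=(\lambda-h)/\kappa$ is Euclidean on $U$.

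In both remaining cases $h$ is bounded on $U$, so $c''$ is bounded away from zero there. Hence $U$ has no endpoint in $(0,\tm)$, which means $U=(0,\tm)$. In the case $\kappa=0$, continuity of $c$ prevents $h$ from vanishing at $0$ or $\tm$, so $c$ is rational on $[0,\tm]$.
\end{proof}

\subsection{Standard Populations have an Equilibrium}

Few concave costs are covered by Theorem~\ref{th:all}. However, for some standard populations, including the uniform one used in \cite{ds}, convexity of $h$ is enough. Part of the proof shows that a stationary split is unique. Efficient splits are optimal two-cell quantizers for a Bregman loss \cite{banerjee}, and uniqueness results of this kind are familiar in quantization theory \cite{trushkin}.

\begin{theorem}\label{th:some}
Let $c''<0$ and let $h$ be convex on $(\alpha,\beta)$. A BNE exists if
\begin{enumerate}
\item[(i)] $F$ is uniform, or
\item[(ii)] on $(\alpha,\beta)$, $f$ is continuous and nonincreasing, and both $f/(1-F)$ and $h$ are nondecreasing.
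\end{enumerate}
\end{theorem}

\begin{proof}
Fix an efficient split with means $u<v$ and cutoff $x$, and let $c_0$ and $\psi$ belong to $(u,v)$. We may assume that $x-u\le v-x$. In case (i), this follows by reflecting the types in the midpoint of $[\alpha,\beta]$ if necessary. In case (ii), $T_u(x)=T_v(x)$ is equivalent to $\int_u^v(x-t)h(t)^{-3}dt=0$. So $x$ is the mean of a nonincreasing weight on $[u,v]$, and $x\le(u+v)/2$. From here on, we only use convexity of $h$ and the conditions on $f$ in (ii), which the uniform density also satisfies.

By \eqref{eq:cross}, $\psi$ is a positive multiple of the affine function with values $x-u$ at $u$ and $v-x$ at $v$. That function has a slope in $[0,1)$. Since $f$ is nonincreasing, $u-\alpha\le x-u$. Hence $\psi$ is nondecreasing and positive on $[\alpha,\beta]$. So $c_0$ is rational on $[\alpha,\beta]$, and $c\ge c_0$ there by Lemma~\ref{lem:comp}(a).

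We claim that the cutoff $x$ is also efficient for $c_0$. For a cutoff $y\in(\alpha,\beta)$, write $u(y)$ and $v(y)$ for the segment means, and put $a=y-u(y)$ and $b=v(y)-y$. Subtracting from $c_0$ its chord between these means leaves a positive multiple of $(t-u(y))(v(y)-t)/\psi(t)$. By Proposition~\ref{prop:cand} and \eqref{eq:cross}, applied to $c_0$, every efficient cutoff for $c_0$ is thus a zero of
\[
\Phi(y)=a\,\psi(v(y))-b\,\psi(u(y)).
\]
The cutoff $x$ is a zero as well. It suffices to show that $\Phi'>0$ at every zero, since $\Phi$ then has only one.

The monotonicity of $f$ and of $f/(1-F)$ gives
\begin{align*}
u'(y)&=\frac{f(y)\int_\alpha^yF}{F(y)^2}\le\frac{\int_\alpha^yFf}{F(y)^2}=\frac12,\\
v'(y)&=\frac{f(y)\int_y^\beta(1-F)}{(1-F(y))^2}\le\frac{\int_y^\beta f}{1-F(y)}=1 .
\end{align*}
At a zero of $\Phi$, we have $\psi(u(y))=\theta a$ and $\psi(v(y))=\theta b$ for some $\theta>0$. Then $\psi'=\theta(b-a)/(a+b)$, so $a\le b$. Consequently,
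\[
\Phi'(y)=\theta\,\frac{(a+b)^2-2b^2u'(y)-2a^2v'(y)}{a+b}\ge\theta\,\frac{a(2b-a)}{a+b}>0 .
\]
This proves the claim.

By Proposition~\ref{prop:conic} and Lemma~\ref{lem:bne}(c), the game with cost $c_0$ has a BNE with cutoff $x$. Replacing $c_0$ by $c$ leaves the profits of its two segments unchanged and weakly lowers all others. By Lemma~\ref{lem:bne}(b), it remains a BNE.
\end{proof}

\subsection{No Population has an Equilibrium}

We can now show that the condition in Corollary~\ref{cor:no} is exact.

\begin{theorem}\label{th:none}
No population has a BNE if and only if $c''<0$ and $h$ is strictly concave on $(0,\tm)$.
\end{theorem}

\begin{proof}
Sufficiency is Corollary~\ref{cor:no}. Conversely, suppose that no population has a BNE. Then $c$ is not convex, so $\{c''<0\}$ has a connected component $U$. By Theorem~\ref{th:some}(i), $h$ is not convex on any subinterval of $U$. Thus $h''\le0$ on $U$, and $h$ is affine on no subinterval. So $h$ is strictly concave on $U$. A concave function on a bounded interval is bounded above. Hence $c''$ is bounded away from zero on $U$, and $U=(0,\tm)$.
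\end{proof}

The theorem covers $t^\gamma$ for $0<\gamma<1$, where $h$ is proportional to $t^{(2-\gamma)/3}$. In particular, with the buffer cost $1+k\sqrt{\mu/N}$ from the introduction, there is no BNE for any population and any $k,N>0$. It also covers $\log(1+t)$.

The condition has an equivalent form in matrix analysis. A function $c$ is \emph{2-concave} on an open interval if
\[
c(\theta X+(1-\theta)Y)\succeq\theta c(X)+(1-\theta)c(Y)
\]
for all $\theta\in[0,1]$ and all Hermitian $2\times2$ matrices $X,Y$ with eigenvalues in that interval. Here $c$ acts on the eigenvalues, and $\succeq$ is the positive semidefinite order. Hansen and Tomiyama prove that a $C^2$ function that is 2-concave is either affine or has $c''<0$ everywhere \cite[Lemma 1.1]{ht}. They also prove that a $C^4$ function with $c''<0$ is 2-concave if and only if $(-c'')^{-1/3}$ is concave \cite[Theorem 2.3]{ht}. Since $h$ is affine on a closed subinterval of $(0,\tm)$ exactly when $c$ is rational there, we obtain the following.

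\begin{corollary}\label{cor:matrix}
No population has a BNE if and only if $c$ is 2-concave on $(0,\tm)$, is not affine, and is not rational on any subinterval.
\end{corollary}

Combining two technologies can move a market from one extreme to the other. Each of $t/(1+t)$ and $t/(2+t)$ has a BNE for every population, but their sum has a BNE for none. Indeed, the sum is 2-concave, and because it has two poles, it is not of the form $Q/\psi$ on any subinterval.

For a given population, non-existence also does not depend on exact symmetry or exact optimization. An \emph{$\epsilon$-BNE} is defined like a BNE, except that deviations may gain up to $\epsilon$.

\begin{proposition}\label{prop:robust}
Suppose that a population has no BNE under the common cost $c$. Then there is an $\epsilon>0$ such that it has no $\epsilon$-BNE under any provider costs $c_1,c_2$ with $\|c_i-c\|_\infty\le\epsilon$.
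\end{proposition}

\begin{proof}
The function $G$ is continuous, positive by Lemma~\ref{lem:bne}, and coercive by \eqref{eq:coercive}. So $g=\min G>0$. An $\epsilon$-BNE for $(c_1,c_2)$ is a $3\epsilon$-BNE for $c$, in which provider $i$ earns at least $V(\rho_{-i})-3\epsilon$. Let $\bar\rho=(\rho_1+\rho_2)/2$. Since $V$ is convex, joint profits are at least $2V(\bar\rho)-6\epsilon$. Since no user pays more than $\bar\rho$, they are at most $\bar\rho(\mu)-c(\mu)+S^*$. Thus $G(\bar\rho)\le6\epsilon$, which is impossible for $\epsilon<g/6$.
\end{proof}

\section{Welfare Analysis}

With fixed per-unit prices, identical providers charge $c(\mu)$ and earn nothing, and total costs are $c(\mu)$ \cite[Proposition 1 and Corollary 3]{ds}. Dierks and Seuken show that social welfare, the negative of total costs, cannot fall in a BNE with variance-based prices. In our setting it rises by $S^*$. The next theorem shows how this gain is distributed.

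\begin{theorem}\label{th:welfare}
Let $c''<0$ on $(\alpha,\beta)$. In any BNE, each provider's profit $\pi$ satisfies
\[
S^*/2<\pi\le S^* .
\]
In total, users pay $2\pi-S^*>0$ more than under fixed per-unit prices. For every population, each ratio $\pi/S^*\in(\frac12,1]$ occurs in a BNE for some increasing cost function with $c''<0$.
\end{theorem}

\begin{proof}
By \eqref{eq:gain}, the total payment is $\rho^*(\mu)=c(\mu)+2\pi-S^*$. Serving the whole market yields $2\pi-S^*$, which is at most $\pi$ in a BNE. So $\pi\le S^*$.

The formula in the proof of Proposition~\ref{prop:cand} shows that $\pi>0$. Hence the affine function $\rho^*-T_u$ is positive at $u$ and zero at $x$. It follows that $\rho^*>T_u\ge c$ on $[\alpha,x)$, and likewise $\rho^*>T_v\ge c$ on $(x,\beta]$. Also, $\rho^*(x)=T_u(x)>c(x)$. In particular, $2\pi-S^*=\rho^*(\mu)-c(\mu)>0$.

Rational costs give the ratio $1$ by \eqref{eq:rat}. For the increasing Euclidean cost $c(t)=t-\sqrt{(t-\mu)^2+\delta^2}$, Equation \eqref{eq:ell} gives the ratio $(1+\delta/R)/2$. Here $R$ is continuous in $\delta$, and
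\[
\int|t-\mu|\,dF\le R\le\int\sqrt{(t-\mu)^2+\delta^2}\,dF .
\]
The lower bound comes from the split at $\mu$, and the upper bound from the triangle inequality. So $\delta/R\in(0,1)$ tends to $0$ as $\delta\to0$ and to $1$ as $\delta\to\infty$, and takes every value in between.
\end{proof}

\section{Numerical Example}

Let types be uniform on $[0,1]$. Table~\ref{tab} evaluates the candidate of Proposition~\ref{prop:cand} for four increasing concave costs. The column $2\pi-S^*$ is the profit that a provider can approach by undercutting his rival for all users.

\begin{table}[h]
\centering
\small
\begin{tabular}{lccccc}
\toprule
$c(t)$ & cutoff & $S^*$ & $\pi$ & $2\pi-S^*$ & BNE\\
\midrule
$\sqrt t$ & $0.3333$ & $0.02669$ & $0.02722$ & $0.02774$ & no\\
$2t-t^2$ & $0.5$ & $0.0625$ & $0.0625$ & $0.0625$ & yes\\
$1-e^{-t}$ & $0.4585$ & $0.01919$ & $0.01915$ & $0.01912$ & yes\\
$1+t-\sqrt{(t-\frac12)^2+(\frac3{16})^2}$ & $0.5$ & $0.125$ & $0.1$ & $0.075$ & yes\\
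\bottomrule
\end{tabular}
\caption{Candidate equilibria for a uniform population.}
\label{tab}
\end{table}

For $\sqrt t$, the candidate price is $\rho^*(t)=(0.9+1.8t)/\sqrt6$. It gives each provider $1/(15\sqrt6)$, while the whole market yields $(1.8-\sqrt3)/\sqrt6$. The gain from undercutting is only about $2\%$, so the $\epsilon$ in Proposition~\ref{prop:robust} can be small. For $2t-t^2$, the equilibrium price is $t+5/16$. Compared with fixed per-unit prices, total costs fall from $12/16$ to $11/16$, while total payments rise from $12/16$ to $13/16$. For $1-e^{-t}$, we have $h(t)=e^{t/3}$, so Theorem~\ref{th:some} gives a BNE. By Theorem~\ref{th:all}, some other population has none.

\section{Conclusion}

For two identical providers with linear variance-based prices and a smooth unit cost, we have determined the technologies under which every population has a pure equilibrium, and those under which none does. The first class consists of the convex functions and two families of conics. The second is a strict version of the 2-concave functions and contains the square-root buffer cost. When $c''<0$ and an equilibrium exists, specialization lowers total costs and raises the users' total bill. Our results do not cover mixed strategies, providers with substantially different costs, or type distributions with gaps in their support. A natural next question is whether the square-root market has a mixed equilibrium, and how much of the saving it would realize.

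\begin{thebibliography}{99}

\bibitem{banerjee} A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. \emph{Journal of Machine Learning Research}, 6:1705--1749, 2005.

\bibitem{bm} M. R. Baye and J. Morgan. A folk theorem for one-shot Bertrand games. \emph{Economics Letters}, 65:59--65, 1999.

\bibitem{bik} S. Bikhchandani and J. W. Mamer. Competitive equilibrium in an exchange economy with indivisibilities. \emph{Journal of Economic Theory}, 74:385--413, 1997.

\bibitem{dastidar} K. G. Dastidar. On the existence of pure strategy Bertrand equilibrium. \emph{Economic Theory}, 5:19--32, 1995.

\bibitem{ds} L. Dierks and S. Seuken. The competitive effects of variance-based pricing. In \emph{Proceedings of IJCAI}, pages 362--370, 2020. Statement numbers refer to the preprint, arXiv:2001.11769.

\bibitem{gs} F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 87:95--124, 1999.

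\bibitem{ht} F. Hansen and J. Tomiyama. Differential analysis of matrix convex functions. \emph{Linear Algebra and its Applications}, 420:102--116, 2007. arXiv:math/0601290.

\bibitem{kraus} F. Kraus. \"Uber konvexe Matrixfunktionen. \emph{Mathematische Zeitschrift}, 41:18--42, 1936.

\bibitem{liouville} J. Liouville. Sur une propri\'et\'e des sections coniques. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 9:350--352, 1844.

\bibitem{rs} M. Rothschild and J. Stiglitz. Equilibrium in competitive insurance markets: An essay on the economics of imperfect information. \emph{Quarterly Journal of Economics}, 90:629--649, 1976.

\bibitem{trushkin} A. V. Trushkin. Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. \emph{IEEE Transactions on Information Theory}, 28:187--198, 1982.

\bibitem{xzz} Z. Xu, M. Zhang, and W. Zhao. A note on market segmentation and Bertrand competition. arXiv:2608.07918, 2026.

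\end{thebibliography}

\end{document}
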